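# Noise or Switching? The Optimal Noise Floor of Data-Driven Stability Certificates for Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent stability certificates for switched linear systems use $N$ noisy one-step observations started uniformly on the unit sphere, a lower bound $\alpha$ on the probability of each hidden mode, and a tail bound on the noise. They overestimate the joint spectral radius by an amount that does not vanish with $N$. We ask how much of this is unavoidable. We answer for Gaussian noise of level $\sigma$, in dimension $n\ge2$, when the number of modes is unknown.

For a fixed system, small $\alpha$ and $9\alpha^{-3}\le N\le\exp(\alpha^{-1/(4n^2)})$, the best possible bound is the joint spectral radius of the modes inflated by a radius of order $\sigma\log(1/\alpha)/\sqrt{\log N}$. An explicit direct certificate attains this order. Consequently, as $\alpha\to0$, certifying a system with stability radius $\Delta$ takes $\exp(\Theta(\sigma^2\Delta^{-2}\log^2(1/\alpha)))$ samples.

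For fixed $\alpha$ and $N\to\infty$, an indirect certificate removes the floor. For irreducible systems with equiprobable modes, among others, the optimal rate is $N^{-1/(2\tau+2)}$. Here $\tau$ is the largest strength of a Euclidean design into which a mode can be split without violating the bound $\alpha$.

## 1. Introduction

The stability of a switched linear system under arbitrary switching is decided by its joint spectral radius (JSR). For an unknown system, the JSR can be bounded with high confidence from random one-step trajectories [2, 3], also under bounded measurement noise [4]. Vuille, Berger and Jungers [1] recently treated unbounded noise with a known tail bound. They gave a direct certificate, built from the data without a model, and an indirect one, built from an identified model.

Both certificates have a noise floor. The indirect bound contains an additive term that must cover the typical size of the noise. The direct bound is at least a fixed multiple of the largest observed output, so under Gaussian noise it eventually diverges. Is this floor a defect of the two methods, or of the information they are given?

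There is a reason to suspect the information. If $B$ is a random matrix with independent centered Gaussian entries of equal variance, then $Bx$ has the same Gaussian law for every unit vector $x$. Part of what looks like noise may therefore be switching. An upper bound on the noise cannot exclude this, because the competing explanation has *less* noise. What excludes it is that each mode has probability at least $\alpha$, so that $B$ must be discrete. The problem is to determine how well discrete switching can imitate noise.

**Contributions.** We use the sampling model of [1], with $n\ge2$ and an unknown number of modes. The true noise is $N(0,\sigma^2I)$. Our two certificates are valid for every noise law. Our lower bounds hold even for certificates that are given the exact Gaussian tail as their tail bound.

First, we construct a direct certificate whose loss is at most that of inflating the modes by $O(\sigma(1+\log(1/\alpha))/\sqrt{\log N})$, for large $N\ge9\alpha^{-3}$ (Theorem 1). It averages the logarithm of an empirical moment generating function over a complex disc. Noise can only raise this average, and Gaussian noise leaves it unchanged.

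Second, we show that no certificate does better, up to an absolute constant (Theorem 2). This holds when $\alpha$ is small, the true mode probabilities are at least $\alpha^{1/4}$, and $1/\alpha\le N\le\exp(\alpha^{-1/(4n^2)})$. In particular, a floor of order $\sigma\sqrt{\log(1/\alpha)}$ is unavoidable at sample sizes polynomial in $1/\alpha$. Certifying a fixed stable system takes quasi-polynomially many samples in $1/\alpha$, whereas $O(\alpha^{-2})$ suffice when the noise law is known exactly (Corollary 1).

Third, we find the optimal rate for fixed $\alpha$ and $N\to\infty$ (Theorem 3). The result covers irreducible systems whose mode probabilities are all at least $2\alpha$ or all below $2\alpha$. The exponent is determined by Euclidean designs and is attained by an indirect certificate.

### Related work

The works [1–4] analyze particular certificates and give no lower bounds over all certificates. We borrow from [1] the use of the symmetry $x\mapsto-x$ to control noise of unknown law.

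The analytic background is Cramér's theorem that the convolution factors of a Gaussian law are Gaussian. Its stability was studied by Sapogov, and the sharpness of his estimate by Maloshevskii; see [5]. Truncating the factors and working with entire functions on a large disc is the method of that theory. The link between the width of a support and the zeros of its transform goes back to Titchmarsh [6]. The stability results concern distribution functions. Here we must control the extreme atom, and the imitation must work for all initial states with a single noise law.

Logarithmic rates for supports under known Gaussian noise appear in [7, 8], and unknown noise is treated in [9]. Those works address continuous distributions. Identifiability of mixtures of regressions with unspecified errors is studied in [10].

For finite mixtures, it is known that rates can be governed by polynomial systems [11]. It is also known that Gaussian quadrature can hide a mixture in an unknown variance [12, 13]. Our lower bounds build on this moment-matching idea, but they alter the whole noise law and not only its variance. To our knowledge, the rates proved here are new, as is their connection with designs [14–16].

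### Notation

$\mathbb S$ is the unit sphere of $\mathbb R^n$, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. On $\mathbb C^d$, $z\cdot z'=\sum z_iz_i'$ is bilinear. We write $L=\log(1/\alpha)$, $\gamma_\sigma=N(0,\sigma^2I)$ and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Throughout, $n\ge2$ and $\beta\in(0,1/4)$ are fixed.

## 2. Problem Statement

For a compact set $\mathcal A\subset\mathbb R^{n\times n}$, put $h_{\mathcal A}(\theta,x)=\max_{A\in\mathcal A}\theta^\top Ax$. The JSR is the infimum of the contraction rates of $\mathcal A$ over all norms $V$ [17, Proposition 1.4]. With $V^*$ the dual norm, this reads

$$\rho(\mathcal A)=\inf_V\ \max_{\theta,x\in\mathbb S}\ \frac{h_{\mathcal A}(\theta,x)}{V^*(\theta)V(x)}.\tag{1}$$

**Definition 1.** The *inflated JSR* $\rho_r(\mathcal A)$ is the JSR of $\{A+B:A\in\mathcal A,\ \|B\|\le r\}$. If $\rho(\mathcal A)<1$, the *stability radius* is $\Delta=\sup\{r:\rho_r(\mathcal A)<1\}\in(0,1]$.

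Thus $\rho_r(\mathcal A)$ is given by (1) with $h_{\mathcal A}+r$ in place of $h_{\mathcal A}$.

### 2.1 Data and certificates

A *system* is a probability measure $\mu=\sum_{j=1}^mp_j\delta_{A_j}$ with distinct modes $\mathcal A=\{A_1,\dots,A_m\}$. Let $\mathcal M_\alpha$ be the set of systems with all $p_j\ge\alpha$. The number $m$ is not prescribed; it enters neither bound of [1].

We observe $N$ independent copies $(x_i,y_i)$ of
$$(x,y),\qquad y=Ax+w,$$
where $x$ is uniform on $\mathbb S$, $A\sim\mu$ and $w\sim\eta$ are independent. The law of $(x,y)$ is $P_{\mu,\eta}$, and the empirical law is $\hat P_N$.

**Definition 2.** A *certificate* is a function $\bar\rho$ of the data. It is *valid on* a class $\mathcal N$ of noise laws if, for all $\nu\in\mathcal M_\alpha$ and $\eta\in\mathcal N$,
$$P_{\nu,\eta}^N\big(\bar\rho\ge\rho(\operatorname{supp}\nu)\big)\ge1-\beta.$$

Let $\mathcal N_\sigma$ consist of the absolutely continuous laws $\eta$ with
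$$\eta(|w|>W)\le\gamma_\sigma(|w|>W)\quad\text{for all }W\ge0.$$
The pair $(\mathcal M_\alpha,\mathcal N_\sigma)$ expresses Assumptions 1–3 of [1] with the sharpest tail bound that $\gamma_\sigma$ satisfies.

### 2.2 Two useful results

Let $D(P,Q)=\sup|P(H\times H')-Q(H\times H')|$, the supremum being over open or closed half-spaces $H,H'\subset\mathbb R^n$. These products have VC dimension $O(n)$. The uniform law of large numbers for VC classes [18, Section 8.3] and the bounded differences inequality give the following.

**Proposition 1.** *There is an absolute constant $C_0$ such that, for all $\mu,\eta$, the event*
$$\mathcal G=\{D(\hat P_N,P_{\mu,\eta})\le\epsilon_N\},\qquad \epsilon_N=C_0\sqrt{(n+\log(1/\beta))/N},$$
*has probability at least $1-\beta$.*

Our lower bounds use Le Cam's two-point argument.

**Proposition 2.** *Let $\nu\in\mathcal M_\alpha$ and $\eta'\in\mathcal N_\sigma$ satisfy $N\,\mathrm{Hel}^2(P_{\mu,\gamma_\sigma},P_{\nu,\eta'})\le\beta^2$. Then, under $(\mu,\gamma_\sigma)$, every certificate valid on $\mathcal N_\sigma$ satisfies $\bar\rho\ge\rho(\operatorname{supp}\nu)$ with probability at least $1-2\beta$.*

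*Proof.* The total variation distance between the two $N$-fold products is at most $(N\,\mathrm{Hel}^2)^{1/2}\le\beta$. ∎

## 3. Direct Approach

### 3.1 The certificate

We bound $h_{\mathcal A}$ from above without estimating any mode.

**Algorithm 1** (input: the data and $\alpha$).

1. Put $\Lambda=\max_i|y_i|$, $\ T=\frac{\log N}{30\Lambda}$ and $\kappa=\frac1{\log N}$. Let $C_x=\{x'\in\mathbb S:|x'-x|\le\kappa\}$, and let $c_\kappa$ be its uniform probability.
2. For $\theta,x\in\mathbb S$ and $z\in\mathbb C$, put
$$\hat M_{\theta,x}(z)=\frac1{Nc_\kappa}\sum_{i:\,x_i\in C_x}e^{z\theta^\top y_i}.$$
3. With $\operatorname{avg}$ the area average over the disc $|z|\le T$, put
$$I_1=\operatorname{avg}\log\big(|\hat M_{\theta,x}|+4N^{-1/6}\big),\qquad I_2=\log\frac{\hat M_{\theta,x}(T)}{\hat M_{\theta,-x}(T)},$$
$$\hat h(\theta,x)=\frac1T\Big(\frac{3\pi}4I_1+\frac12I_2+10L+13\Big).$$
4. Return $\displaystyle\bar\rho_{\rm dir}=\inf_V\sup_{\theta,x\in\mathbb S}\frac{\hat h(\theta,x)}{V^*(\theta)V(x)}$.

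If some cap contains no sample, return $\infty$. Otherwise, if $\Lambda=0$, return $0$. Restricting $V$ to quadratic norms preserves validity.

**Theorem 1.** *There is $N_0=N_0(n,\beta)$ such that the following hold for $N\ge\max(N_0,9\alpha^{-3})$.*

*(a) $\bar\rho_{\rm dir}$ is valid on the class of all noise laws.*

*(b) Let $\mu\in\mathcal M_\alpha$, $\max_j\|A_j\|\le R$ and $\eta=\gamma_\sigma$. If $N$ also exceeds a threshold depending only on $n,\beta,R/\sigma$, then with probability at least $1-2\beta$,*
$$\bar\rho_{\rm dir}\le\rho_r(\mathcal A),\qquad r=\frac{630\,\sigma(L+2)}{\sqrt{\log N}}.$$

### 3.2 Proof of the guarantee

The proof rests on a lemma that recovers the width of a support from an average over a disc.

**Lemma 1.** *Let $S_0$ take finitely many real values, each with probability at least $\alpha$, and let $h_\pm=\max(\pm S_0)$. Let $|S-S_0|\le1/(15T)$ and $M_S(z)=\mathbb Ee^{zS}$. Then*
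$$\operatorname{avg}\log|M_S|\ge\frac{2T}{3\pi}(h_++h_-)-4(L+1).$$

*Proof.* Put $a=1/(15T)$. For $\operatorname{Re}z\ge0$ and $s\ge0$,
$$|M_S(z)|\le e^{(h_++a)\operatorname{Re}z},\qquad M_S(s)\ge\alpha e^{(h_+-a)s}.\tag{2}$$
Hence $U(z)=(h_++a)\operatorname{Re}z-\log|M_S(z)|$ is superharmonic, is nonnegative for $\operatorname{Re}z\ge0$, and is at most $L+1$ on $[0,2T]$.

A nonnegative superharmonic function on a half-plane dominates the Poisson integral of its boundary values. So for $0\le s\le T$,
$$L+1\ge U(s+T)\ge\frac1\pi\int\frac{T\,U(s+it)}{T^2+t^2}\,dt\ge\frac1{2\pi T}\int_{-T}^TU(s+it)\,dt.$$
The integral of $U$ over the right half-disc is therefore at most $2\pi T^2(L+1)$. The integral of $\operatorname{Re}z$ there is $2T^3/3$. Thus the right half-disc contributes at least $\frac{2T}{3\pi}h_+-2(L+1)$ to the average. Apply the same argument to $-S$ and add. ∎

*Proof of Theorem 1.* Put $\delta=N^{-1/3}$, so that $\delta<\alpha/2$. Since $c_\kappa\ge(\kappa/3)^n$, we have $\epsilon_N/c_\kappa\le\delta$ for $N\ge N_0$. Fix data in $\mathcal G$. Every cap then contains a sample. Until the last step, probabilities refer to a fresh observation $(x',y')$.

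*Step 1: $\|A_j\|\le2\Lambda$ for all $j$.* Let $\theta,x$ be leading left and right singular vectors of $A_j$. Then $\theta^\top A_jx'\ge\|A_j\|/2$ on $C_x$. Replacing $(\theta,x)$ by $(-\theta,-x)$ if needed, we may assume $\mathbb P(\theta^\top w\ge0)\ge1/2$. If $\|A_j\|>2\Lambda$, then
$$\mathbb P(\theta^\top y'>\Lambda\mid x'\in C_x)\ge\alpha/2>\delta.$$
No sample has $\theta^\top y_i>\Lambda$, so this contradicts $\mathcal G$. This also settles the case $\Lambda=0$.

*Step 2: factorization.* Fix $\theta,x\in\mathbb S$ and condition on $x'\in C_x$. Then $Y=\theta^\top y'$ is the sum of the independent variables $S=\theta^\top Ax'$ and $\xi=\theta^\top w$. Put
$$M_\xi(z)=\mathbb E\big[e^{z\xi};\,|\xi|\le3\Lambda\big].$$
This function is entire and does not depend on $x$. Since $|S|\le2\Lambda$,
$$\{|Y|\le\Lambda\}\subset\{|\xi|\le3\Lambda\}\subset\{|Y|\le5\Lambda\}.$$
Moreover, $\mathbb P(|Y|>\Lambda)\le2\delta$ by $\mathcal G$.

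For $|z|\le T$, it follows that $M_SM_\xi$ differs from $\mathbb E[e^{zY};|Y|\le\Lambda]$ by at most $2\delta e^{5\Lambda T}$. By integration by parts and $\mathcal G$, the latter differs from $\hat M_{\theta,x}$ by at most $\delta(2+2\Lambda T)e^{\Lambda T}$. As $e^{\Lambda T}=N^{1/30}$,
$$|M_SM_\xi-\hat M_{\theta,x}|\le4N^{-1/6}\qquad(|z|\le T).\tag{3}$$

*Step 3: validity.* Put $h_\pm=h_{\mathcal A}(\theta,\pm x)$. Lemma 1 applies with $S_0=\theta^\top Ax$, because $2\Lambda\kappa=1/(15T)$. By subharmonicity,
$$\operatorname{avg}\log|M_\xi|\ge\log M_\xi(0)\ge\log(1-2\delta)\ge-1.$$
Together with (3), this gives
$$I_1\ge\frac{2T}{3\pi}(h_++h_-)-4L-5.\tag{4}$$

Next, $M_S(T)M_\xi(T)\ge(1-2\delta)N^{-1/30}$. By (3), for $N\ge N_0$, its logarithm is within $1/4$ of $\log\hat M_{\theta,x}(T)$. The same holds at $-x$ with the same factor $M_\xi(T)$, which therefore cancels in $I_2$. By (2),
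$$|I_2-T(h_+-h_-)|\le L+1.\tag{5}$$
Since $3\pi+\frac12<10$ and $\frac{15\pi}4+\frac12<13$, (4) and (5) give $\hat h\ge h_{\mathcal A}$. Now (1) proves (a).

*Step 4: Gaussian noise.* We have $\max_i|w_i|/\sqrt{2\log N}\to\sigma$ in probability. So for large $N$, with probability at least $1-\beta$,
$$\sigma\sqrt{\log N}\le\Lambda\le2\sigma\sqrt{\log N}.$$
Assume this in addition to $\mathcal G$. Then $\sigma^2T^2\le(\log N)/900$. On the disc, $|e^{\sigma^2z^2/2}|\ge N^{-1/1800}$, and Cauchy–Schwarz gives
$$|M_\xi(z)-e^{\sigma^2z^2/2}|\le\sqrt2\,e^{\sigma^2T^2}N^{-9/4}.$$
Hence $|M_\xi|\le2|e^{\sigma^2z^2/2}|$ there.

Let $u(z)=\max_j\operatorname{Re}(z)\,\theta^\top A_jx$. On the disc, $|M_S|\le e^{u+1/15}$ and $e^u\ge N^{-1/15}$. By (3), for large $N$,
$$|\hat M_{\theta,x}|+4N^{-1/6}\le4e^{u(z)}\,|e^{\sigma^2z^2/2}|.$$
The harmonic function $\operatorname{Re}z^2$ has average zero, so
$$I_1\le\frac{2T}{3\pi}(h_++h_-)+\log4.$$
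With (5), we obtain $\hat h\le h_{\mathcal A}+10.5(L+2)/T$. Finally, $1/T\le60\sigma/\sqrt{\log N}$, which proves (b). ∎

## 4. A Limit on Every Approach

**Theorem 2.** *There is $\alpha_0=\alpha_0(n,\beta)>0$ with the following property. Let $\alpha\le\alpha_0$, let $\mu$ be a system with all $p_j\ge\alpha^{1/4}$, and let*
$$1/\alpha\le N\le\exp\big(\alpha^{-1/(4n^2)}\big).$$
*Under $(\mu,\gamma_\sigma)$, every certificate valid on $\mathcal N_\sigma$ satisfies, with probability at least $1-2\beta$,*
$$\bar\rho\ge\rho_r(\mathcal A),\qquad r=\frac{\sigma L}{400\sqrt{\log N}}.$$

The next lemma hides a random perturbation of the modes inside Gaussian noise. The remaining noise is smaller than the original, so it satisfies the same tail bound. Below, $Z\sim N(0,I_d)$.

**Lemma 2.** *Let $B$ be a random $d\times n$ matrix with finitely many values. Let $K\ge d$ be an integer, and let $s>0$ and $T\ge30\sqrt K$ satisfy $s^2T^2\le K$ and $\|B\|\le K/T$. Suppose that $G(z)$, $z\in\mathbb C^d$, is an entire function of $z\cdot z$ with*
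$$|G(z)-1|\le\min(1/2,\ s^2T^2/10)\qquad(|z|\le T),$$
$$\mathbb Ee^{z\cdot Bx}=e^{s^2z\cdot z/2}G(z)+O(|z|^{K+1})\qquad(z\to0,\ x\in\mathbb S).$$
*Then there is a random vector $w'$ with a density, independent of $B$, such that $|w'|$ is stochastically smaller than $|Z|$ and, for every $x\in\mathbb S$,*
$$\mathrm{Hel}^2(Bx+w',Z)\le4(450K/T^2)^{K+1}+6e^{-T^2/900}.$$

*Proof. Step 1: a signed deconvolution.* Put $\lambda=\min(1,s^2T^2/5)$, so that $|1/G-1|\le\lambda$ on $|z|\le T$. Let $Q_j$ be the homogeneous parts of $1/G$. Then $Q_0=1$ and the odd parts vanish. For $j\ge1$, Cauchy's estimate gives $|Q_j(z)|\le\lambda(|z|/T)^j$.

Let $Q=\sum_{j\le K}Q_j$, which has real coefficients. Let $v=1-s^2\ge1-1/900$, and let $\varphi_v$ be the density of $N(0,vI_d)$. Define
$$f=Q(-\nabla)\varphi_v=q\,\varphi_v,\qquad q(y)=\mathbb E\,Q\big(y/v+iZ/\sqrt v\big).$$
Then $\int e^{z\cdot y}f(y)\,dy=Q(z)e^{vz\cdot z/2}$. In particular, $\int f=1$.

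*Step 2: positivity and domination.* By rotation invariance, $q(y)=\tilde q(y\cdot y)$ for a polynomial $\tilde q$. For complex $y$ with $|y|\le T/5$ and even $j$ with $2\le j\le K$,
$$\big(\mathbb E|y/v+iZ/\sqrt v|^j\big)^{1/j}\le(T/5+\sqrt{2K})/v\le T/4.$$
Hence $|\tilde q(u)-1|\le\lambda/15$ for complex $|u|\le T^2/25$. On $[0,T^2/100]$, Cauchy's estimate then gives
$$\tilde q>0,\qquad|\tilde q'/\tilde q|\le2.4\lambda/T^2\le s^2/2.$$
So the ratio $f/\varphi_1=v^{-d/2}e^{-s^2|y|^2/(2v)}\tilde q(|y|^2)$ is positive and nonincreasing in $|y|$ on $|y|\le T/10$.

Let $w'$ have the density $f_0$ obtained by restricting $f$ to this ball and normalizing. The ratio $f_0/\varphi_1$ is nonincreasing in $|y|$ on all of $\mathbb R^d$. This implies the stochastic domination.

*Step 3: the truncation error.* We use Parseval's identity for Hermite expansions, in Bargmann's form [19]. Suppose $\int g^2/\varphi_1<\infty$ and $\int e^{z\cdot y}g(y)\,dy=e^{z\cdot z/2}\sum_jH_j(z)$, with $H_j$ homogeneous of degree $j$. Then
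$$\int g^2/\varphi_1=\sum_j\mathbb E|H_j(\zeta)|^2.\tag{6}$$
Here $\zeta$ is a standard complex Gaussian vector in $\mathbb C^d$, for which $\mathbb E|\zeta|^{2j}\le(d+j)^j$.

After rescaling, (6) gives $\int q^2\varphi_v\le\sum_j(2K/(vT^2))^j\le2$. Gaussian concentration and $\sqrt d\le T/30$ give $\mathbb P(|Z|>T/10)\le e^{-T^2/450}$. By Cauchy–Schwarz,
$$\|f-f_0\|_1\le2\int_{|y|>T/10}|f|\le2\sqrt2\,e^{-T^2/900}.\tag{7}$$

*Step 4: the deconvolution error.* Let $g$ be the convolution of $f$ with the law of $Bx$. Its transform is $e^{z\cdot z/2}H(z)$, where
$$H(z)=Q(z)\,e^{-s^2z\cdot z/2}\,\mathbb Ee^{z\cdot Bx}=1+O(|z|^{K+1}).$$
Fix $j>K$. On $|z|=T\sqrt{j/K}$, the three factors are bounded by $(K+1)(j/K)^{K/2}\le2^je^{j/2}$, by $e^{j/2}$ and by $e^j$. Cauchy's estimate yields
$$\mathbb E|H_j(\zeta)|^2\le(2e^2)^{2j}(2j)^j\Big(\frac K{jT^2}\Big)^j\le\Big(\frac{450K}{T^2}\Big)^j.$$
Since $450K/T^2\le1/2$, (6) gives $\int(g-\varphi_1)^2/\varphi_1\le2(450K/T^2)^{K+1}$.

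Finally, the triangle inequality in $L^2$, passing through $\sqrt{\max(g,0)}$, gives
$$\mathrm{Hel}^2(Bx+w',Z)\le2\int(g-\varphi_1)^2/\varphi_1+2\|f-f_0\|_1.$$
Combine this with (7). ∎

*Proof of Theorem 2.* By scaling, take $\sigma=1$. All estimates below hold once $\alpha_0$ is small enough. Put
$$K=\lceil2\log N\rceil,\qquad J=\lceil\alpha^{-1/2}\rceil,\qquad T=30\sqrt K,\qquad s=\frac{\sqrt{\log J}}{2T}.$$
Write a standard Gaussian $n\times n$ matrix as $\Gamma=\chi\omega$, where $\chi$ is its Frobenius norm and $\omega$ is uniform on the Frobenius sphere. We discretize the two factors separately.

*The radius.* Define $0=t_1<\dots<t_J$ by $\mathbb P(\chi\le t_i)=(i-1)/J$. Let $\chi'$ be $\chi$ rounded down to these values. It is uniform on them, and $\sqrt{\log J}\le t_J\le2\sqrt{\log J}$.

For $x\in\mathbb S$, we have $\mathbb Ee^{z\cdot\omega x}=\sum_ka_k(z\cdot z)^k$, with $a_k>0$ independent of $x$. Put $M(z)=\mathbb Ee^{z\cdot\chi'\omega x}$ and $\phi(u)=\sum_ka_k(u|z|)^{2k}$. Then
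$$|M(z)-e^{z\cdot z/2}|\le\mathbb E\phi(\chi)-\mathbb E\phi(\chi')\le\mathbb E[\phi(\chi);\chi\ge t_J]\le J^{-1/2}e^{|z|^2}.$$
The first inequality compares the two power series term by term. The second telescopes, as $\phi$ is increasing. The third is Cauchy–Schwarz, using $\phi(\chi)=\mathbb E[e^{|z|\Gamma_{11}}\mid\chi]$.

Consequently, $G(z)=e^{-s^2z\cdot z/2}M(sz)$ satisfies $|G-1|\le J^{-1/8}$ on $|z|\le T$.

*The direction.* By [16], the Frobenius sphere carries a spherical $K$-design with at most $C_nK^{n^2-1}$ points. That is, a uniform point $\omega'$ of this set has the same moments as $\omega$ up to order $K$. Take $\omega'$ independent of $\chi'$, and put $B=s\chi'\omega'$.

*The competing system.* We have $K\ge n$, $\ s^2T^2=\frac14\log J\le K$ and $T\|B\|\le\log J\le K$. So Lemma 2 applies with $d=n$. Let $\eta'\in\mathcal N_1$ be the resulting noise law, and let $\nu$ be the law of $A+B$ with $A\sim\mu$ independent of $B$.

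The upper bound on $N$ gives $JC_nK^{n^2-1}\le\alpha^{-3/4}$. Since $p_j\ge\alpha^{1/4}$, we have $\nu\in\mathcal M_\alpha$. Conditioning on $(x,A)$ and using convexity of $\mathrm{Hel}^2$,
$$N\,\mathrm{Hel}^2(P_{\mu,\gamma_1},P_{\nu,\eta'})\le8N2^{-K}\le\beta^2.$$

*Its JSR.* For $\theta,x\in\mathbb S$ and $K$ large in terms of $n$,
$$\mathbb E(1+\theta^\top\omega'x)^K=\mathbb E(1+\omega_{11})^K>(3/2)^K.$$
So some design point has $\theta^\top\omega'x\ge1/2$. Therefore
$$h_{\operatorname{supp}\nu}-h_{\mathcal A}\ge\frac{s\,t_J}2\ge\frac{\log J}{120\sqrt K}\ge\frac L{400\sqrt{\log N}}.$$
By (1), $\rho(\operatorname{supp}\nu)\ge\rho_r(\mathcal A)$. Proposition 2 completes the proof. ∎

## 5. Indirect Approach

For fixed $\alpha$, the construction above eventually fails: boundedly many modes cannot form designs of unbounded strength. The strongest design still available then sets the rate.

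### 5.1 The certificate and its rate

**Definition 3.** A *$t$-design* is a random vector $b\in\mathbb R^n$ with finitely many values, not almost surely zero, such that $\mathbb E(b\cdot x)^k$ does not depend on $x\in\mathbb S$ for $1\le k\le t$. For $M\ge1$, let $\tau_n(M)$ be the largest $t\ge0$ for which some $t$-design has all atoms of probability at least $1/M$.

These are the Euclidean designs of [15]. The number $\tau_n(M)$ is finite; see Section 6.2.

**Algorithm 2** (input: the data, $\alpha$ and $\beta$).

1. Retain every model $\nu\in\mathcal M_\alpha$ for which some noise law $\eta'$ satisfies $D(P_{\nu,\eta'},\hat P_N)\le\epsilon_N$.
2. Return the supremum $\bar\rho_{\rm ind}$ of $\rho(\operatorname{supp}\nu)$ over the retained models.

On $\mathcal G$ the true system is retained. Hence $\bar\rho_{\rm ind}$ is valid on the class of all noise laws, for every $N$.

Recall that $\mathcal A$ is *irreducible* if its modes have no common nontrivial invariant subspace.

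**Theorem 3.** *Fix $\alpha$, $\sigma>0$ and $\mu\in\mathcal M_\alpha$ with $\mathcal A$ irreducible. Assume that $\min_jp_j\ge2\alpha$ or $\max_jp_j<2\alpha$; one of these holds whenever the modes are equiprobable. Put $\tau=\tau_n(\min_jp_j/\alpha)$. There are $c,C>0$ such that, under $(\mu,\gamma_\sigma)$ and for all large $N$:*

*(a) with probability at least $1-\beta$,*
$$\bar\rho_{\rm ind}\le\rho(\mathcal A)+CN^{-1/(2\tau+2)};$$

*(b) every certificate valid on $\mathcal N_\sigma$ satisfies, with probability at least $1-2\beta$,*
$$\bar\rho\ge\rho(\mathcal A)+cN^{-1/(2\tau+2)}.$$

*Part (a) holds for every fixed noise law in place of $\gamma_\sigma$, with constants depending on that law.*

### 5.2 Bounding the identification error

**Lemma 3.** *Let $\mu$ and $\tau$ be as in Theorem 3, and fix any noise law $\eta$. There are $C,D_0>0$ such that the following holds for every $\nu\in\mathcal M_\alpha$ and every noise law $\eta'$. If $D:=D(P_{\mu,\eta},P_{\nu,\eta'})\le D_0$, then each mode of $\nu$ is within $CD^{1/(\tau+1)}$ of $\mathcal A$.*

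*Proof. Step 1: eliminating $\eta'$.* Let $\Theta$ be a finite linear combination of point masses on $\mathbb R^{n\times n}$ and their derivatives. Put
$$F_\Theta(t,x)=\langle\Theta,\ A\mapsto e^{it^\top Ax}\rangle,\qquad G_\Theta(t,u)=\mathbb E_x\big[e^{iu\cdot x}F_\Theta(t,x)\big].$$
The characteristic function of $P_{\nu,\eta'}$ is $\hat\eta'(t)G_\nu(t,u)$. For $\theta\in\mathbb S$, $u,u'\in\mathbb R^n$ and $\psi\in C_c^\infty(\mathbb R)$, define the linear functional
$$\ell(\Theta)=\int\psi(s)\hat\eta(s\theta)\big[G_\mu(s\theta,u)G_\Theta(s\theta,u')-G_\mu(s\theta,u')G_\Theta(s\theta,u)\big]\,ds.$$
It is the pairing of $\Theta$ with a smooth function. We claim that, if the modes of $\nu$ lie in a fixed bounded set, then
$$|\ell(\nu)|\le C_\ell D.\tag{8}$$

Put $\Psi=\hat\eta G_\mu-\hat\eta'G_\nu$. The integrand of $\ell(\nu)$ equals
$$\psi(s)\big[\Psi(s\theta,u)G_\nu(s\theta,u')-\Psi(s\theta,u')G_\nu(s\theta,u)\big].$$
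The first term integrates to $\int e^{iu\cdot x}k(\theta^\top y)\,d(P_{\mu,\eta}-P_{\nu,\eta'})$, where $k$ is the Fourier transform of $\psi(s)G_\nu(s\theta,u')$. The latter function has fixed compact support and is bounded in $C^2$, so $\int|k'|$ is bounded.

Both $k(\theta^\top y)$ and, on $\mathbb S$, $e^{iu\cdot x}$ are thus superpositions of half-space indicators with bounded total mass. The first term is therefore $O(D)$. The second is treated identically, which proves (8).

*Step 2: the common kernel.* Write $F_\Theta=\sum_lR_l(t,x)e^{it^\top A_lx}$ with polynomials $R_l$. Here the list $A_1,\dots,A_m$ is extended by the other support points of $\Theta$, with $p_l=0$ for $l>m$. We claim that if all the functionals $\ell$ vanish at $\Theta$, then
$$p_jR_l(t,x)=p_lR_j(t,x')\qquad\text{for all }j,l,t\text{ and all }x,x'\in\mathbb S.\tag{9}$$

Indeed, $\hat\eta\ne0$ near the origin. Analyticity in $t$ and Fourier uniqueness in $(u,u')$ give
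$$F_\mu(t,x)F_\Theta(t,x')=F_\mu(t,x')F_\Theta(t,x).$$
The maps $(x,x')\mapsto A_lx+A_jx'$ are pairwise distinct. They are analytic on $\mathbb S\times\mathbb S$, which is connected because $n\ge2$. So their values are pairwise distinct on a dense set. Exponentials in $t$ with distinct frequencies are linearly independent over the polynomials. Comparing coefficients proves (9) on this dense set, and by continuity everywhere.

*Step 3: compactness.* Put $K=\tau+1$ and suppose the lemma fails. Then there is a sequence of pairs $(\nu,\eta')$ with $D\to0$ and $D=o(\epsilon^K)$, where $\epsilon>0$ is the largest distance from a mode of $\nu$ to $\mathcal A$.

The modes stay bounded along the sequence. To see this, let $c_1$ be the probability of a cap of radius $1$, and choose $\Lambda$ with $P_{\mu,\eta}(|y|>\Lambda)<\alpha c_1/4$. As in Step 1 of the proof of Theorem 1, a mode of norm above $2\Lambda$ gives $P_{\nu,\eta'}(\theta^\top y>\Lambda)\ge\alpha c_1/2$ for some $\theta\in\mathbb S$. This would force $D\ge\alpha c_1/4$.

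By (8), every limit point of the sequence $\nu$ is annihilated by all $\ell$. By (9), it equals $\mu$. All weights are at least $\alpha$, so $\epsilon\to0$. We may therefore write
$$\nu=\sum_{j=1}^mq_j\,\mathrm{law}(A_j+\epsilon B_j),\qquad q_j\to p_j,\quad\|B_j\|\le1.$$

*Step 4: a design appears.* Taylor expansion to order $K$ at the points $A_j$ replaces $\nu$ by an element $\Theta$ of a fixed finite-dimensional space, with
$$R_j(t,x)=q_j\sum_{k\le K}\frac{(i\epsilon)^k}{k!}\,\mathbb E(t^\top B_jx)^k.$$
For each $\ell$, we have $\ell(\Theta)=\ell(\nu)+O(\epsilon^{K+1})=o(\epsilon^K)$.

Fix $j,l,x,x'$. Each coefficient in $t$ of $R_l(t,x)/p_l-R_j(t,x')/p_j$ is a linear functional on this space. By (9), it vanishes on the common kernel of the $\ell$. It is thus a fixed finite combination of them, and so it is $o(\epsilon^K)$.

Divide the part of degree $k$ by $\epsilon^k$, and pass to a subsequence along which the laws of the $B_j$ converge. The limits satisfy
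$$\mathbb E(t^\top B_lx)^k=\mathbb E(t^\top B_jx')^k\qquad(k\le K)\tag{10}$$
for all $j,l,t$ and all $x,x'\in\mathbb S$. The atoms of the limit $B_j$ have probability at least $\alpha/p_j$, and some $B_j$ has an atom of norm $1$.

If $\max_jp_j<2\alpha$, every $B_j$ is deterministic. Then (10) with $k=1$, $l=j$ and $x'=-x$ gives $B_j=0$ for all $j$, a contradiction.

If $\min_jp_j\ge2\alpha$, then $K\ge2$, since $b=\pm e_1$ is a $1$-design. By (10) with $k=2$, there is $t$ such that no $B_j^\top t$ is almost surely zero. For the least likely mode $j$, the vector $B_j^\top t$ is then a $(\tau+1)$-design whose atoms have probability at least $\alpha/p_j$. This contradicts the definition of $\tau$. ∎

*Proof of Theorem 3.* For irreducible $\mathcal A$, we have $\rho(\mathcal A)>0$ and the infimum in (1) is attained [17, Chapter 2]. Hence $\rho_r(\mathcal A)\le\rho(\mathcal A)+C'r$. On $\mathcal G$, every retained model has $D\le2\epsilon_N$ for a suitable $\eta'$. Lemma 3 gives (a).

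For (b), take $\sigma=1$. For small $\epsilon$ we construct $\nu\in\mathcal M_\alpha$ and $\eta'\in\mathcal N_1$ with
$$\rho(\operatorname{supp}\nu)\ge\rho(\mathcal A)+c'\epsilon,\qquad\mathrm{Hel}^2(P_{\mu,\gamma_1},P_{\nu,\eta'})=O(\epsilon^{2\tau+2}).$$
Proposition 2, with $\epsilon$ a small multiple of $N^{-1/(2\tau+2)}$, then finishes the proof.

If $\tau=0$, replace $A$ by $(1+\epsilon)A$. If $\tau=1$, replace it by $(1\pm\epsilon)A$ with a fair sign. In both cases keep the noise. Given $(x,A)$, the $\chi^2$-divergences are $e^{\epsilon^2|Ax|^2}-1$ and $\cosh(\epsilon^2|Ax|^2)-1$, and they dominate $\mathrm{Hel}^2$.

If $\tau\ge2$, let $b$ be a $\tau$-design whose atoms have probability at least $\alpha/\min_jp_j$. Put $s_0^2=\mathbb E(b\cdot x)^2>0$. Let $G_0$ be the Taylor polynomial of degree $\tau$ of $e^{-s_0^2z^2/2}\,\mathbb Ee^{z\,b\cdot x}$. It is independent of $x$, hence even, and it equals $1+O(z^4)$.

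For a small fixed $a>0$ and all small $\epsilon$, Lemma 2 therefore applies with
$$d=1,\quad K=\tau,\quad B=\epsilon b^\top,\quad s=\epsilon s_0,\quad T=a/\epsilon,\quad G(z)=G_0(\epsilon z).$$
Let $\nu$ be the law of $A+\epsilon e_ib^\top$, with $b$ independent of $A$. Obtain $\eta'$ from $\gamma_1$ by replacing coordinate $i$ with $w'$. Then $\nu\in\mathcal M_\alpha$, $\eta'\in\mathcal N_1$, and the Hellinger bound holds.

The vector $b$ has mean zero and covariance $s_0^2I$, so the convex hull of its atoms contains a ball around $0$. By (1), passing to convex hulls does not change the JSR. Lemma 4 in the appendix provides an index $i$ for which the JSR increases by at least $c'\epsilon$. ∎

## 6. Consequences

### 6.1 A tail bound versus a known noise law

Fix a stable system $\mu$ with stability radius $\Delta$, and fix $\sigma>0$. Let $N^*(\alpha,\mathcal N)$ be the least $N$ for which some certificate valid on $\mathcal N$ is below $1$ with probability at least $1/2$ under $(\mu,\gamma_\sigma)$. The certificate may be tailored to $\mu$.

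**Corollary 1.** *As $\alpha\to0$,*
$$(1-o(1))\Big(\frac{\sigma L}{400\,\Delta}\Big)^2\le\log N^*(\alpha,\mathcal N_\sigma)\le(1+o(1))\Big(\frac{630\,\sigma L}{\Delta}\Big)^2.$$
*The upper bound is achieved by Algorithm 1, which uses neither $\mu$ nor any information on the noise. In contrast, $N^*(\alpha,\{\gamma_\sigma\})=O(\alpha^{-2})$.*

*Proof.* If $\log N$ is of order $L^2$, Theorems 1 and 2 both apply for small $\alpha$. We have $\rho_r<1$ for $r<\Delta$ and $\rho_r\ge1$ for $r>\Delta$. A certificate can ignore samples, so failure at one sample size implies failure at all smaller ones. This proves the two-sided bound.

For known noise, put
$$k(A)=\mathbb E_x\prod_{j=1}^m\Big(1-e^{-|Ax-A_jx|^2/(4m\sigma^2)}\Big).$$
This function is continuous, vanishes exactly on $\mathcal A$, and tends to $1$ at infinity. So $k\ge c>0$ at distance more than $\Delta/2$ from $\mathcal A$.

Expand the product. As a function of $Ax$, each nonconstant term is a Gaussian bump of variance at least $2\sigma^2$. It is therefore the convolution of $\gamma_\sigma$ with a bounded bump. Hence there is a bounded function $\psi$ with $\int\psi\,dP_{\nu,\gamma_\sigma}=\int k\,d\nu$ for all $\nu$.

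Return $\rho_{\Delta/2}(\mathcal A)$ if the empirical mean of $\psi$ is at most $c\alpha/2$, and return $\infty$ otherwise. The mean of $\psi$ is $0$ under $\mu$. It is at least $c\alpha$ under any $\nu\in\mathcal M_\alpha$ whose JSR exceeds $\rho_{\Delta/2}(\mathcal A)$. Hoeffding's inequality concludes. ∎

On this scale, the sharpest upper bound on the noise is worth no more than no information, up to constants in the exponent.

### 6.2 Values of the exponent

Designs obey the Fisher-type bounds of [14]; Appendix B recalls the proof for our definition. A $2e$-design with $e\ge1$ has at least $\binom{n+e-1}{e}+\binom{n+e-2}{e-1}$ atoms. A $(2e+1)$-design has at least $2\binom{n+e-1}{e}$ atoms. An antipodal pair, a regular simplex and a cross-polytope attain these bounds. With $M=\min_jp_j/\alpha$, Theorem 3 gives:

| Range of $M$ | $\tau$ | Optimal rate |
|---|---|---|
| $1\le M<2$ | 0 | $N^{-1/2}$ |
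| $2\le M<n+1$ | 1 | $N^{-1/4}$ |
| $n+1\le M<2n$ | 2 | $N^{-1/6}$ |
| $2n\le M<n(n+3)/2$ | 3 | $N^{-1/8}$ |

In the plane, regular polygons give the rate $N^{-1/(2\lfloor M\rfloor)}$ for every $M$. For $n=8$ and $240\le M<450$, the roots of $E_8$ give $N^{-1/16}$. For fixed $n$ and $M\to\infty$, the Fisher bounds and [16] give $\tau_n(M)\asymp M^{1/(n-1)}$.

As an example, take an irreducible system with $n=5$ and three equiprobable modes, the format of the benchmark in [1]. Declaring $\alpha=1/3$, $0.1$, $0.05$ or $0.02$ gives the optimal rates $N^{-1/2}$, $N^{-1/4}$, $N^{-1/6}$ and $N^{-1/8}$. A cautious choice of $\alpha$ changes the exponent.

## 7. Conclusion

When Gaussian noise is known only through a tail bound and $\alpha$ is far below the true mode probabilities, a noise floor is unavoidable over a long range of sample sizes. It decays only like $1/\sqrt{\log N}$, and a direct method attains it up to constants. For fixed $\alpha$ the floor eventually disappears. Under the assumptions of Theorem 3, an indirect method then attains the optimal rate, which is set by Euclidean designs.

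These results concern sample complexity. The constants are large, and we make no claim of computational efficiency. The lower bounds that split modes rely on the number of modes being unknown. We have not determined the transition between the two regimes, or the exact rate when $\min_jp_j<2\alpha\le\max_jp_j$.

## Appendix A. Perturbing one row increases the JSR

**Lemma 4.** *Let $\mathcal A$ be finite with $\rho=\rho(\mathcal A)>0$. Let $R=\max_j\|A_j\|$ and $a>0$. For some $i\le n$,*
$$\rho\big(\{A+e_ic^\top:A\in\mathcal A,\ |c|\le a\}\big)\ge\rho\,(1+a/R)^{1/n}.$$

*Proof.* For each $t$, there are modes $A_{(1)},\dots,A_{(t)}$ and unit vectors $u_t,x_0$ with $u_t^\top A_{(t)}\cdots A_{(1)}x_0\ge\rho^t$. Put $u_{k-1}=A_{(k)}^\top u_k$; these vectors are nonzero. Since $\sum_i|e_i^\top u_k|\ge|u_k|$, there is an index $i$ for which the numbers $\lambda_k=|e_i^\top u_k|/|u_k|\in[0,1]$ satisfy $\sum_{k=1}^t\lambda_k\ge t/n$.

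Define a trajectory of the perturbed system by $x_k=A_{(k)}x_{k-1}\pm a|x_{k-1}|e_i$, using the sign of $e_i^\top u_k$. As $|u_{k-1}|\le R|u_k|$,
$$u_k^\top x_k=u_{k-1}^\top x_{k-1}+a\lambda_k|u_k||x_{k-1}|\ge(1+a\lambda_k/R)\,u_{k-1}^\top x_{k-1}.$$
Using $1+a\lambda_k/R\ge(1+a/R)^{\lambda_k}$, we get $|x_t|\ge\rho^t(1+a/R)^{t/n}$. Some index $i$ occurs for infinitely many $t$, which proves the lemma. ∎

## Appendix B. The Fisher-type bounds

Up to order $t$, a $t$-design $b$ has the same moments as $|b|\omega$, with $\omega$ independent and uniform on $\mathbb S$. Hence a polynomial of degree at most $t/2$ that vanishes on the atoms of $b$ vanishes on a sphere of positive radius centered at the origin.

Let $\mathcal H_e$ be the space of homogeneous polynomials of degree $e$, of dimension $\binom{n+e-1}e$. The number of atoms of $b$ is $\dim L^2(b)$.

For $t=2e$, separating even and odd parts shows that $\mathcal H_e\oplus\mathcal H_{e-1}$ embeds in $L^2(b)$. This gives the first bound.

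For $t=2e+1$, the space $\mathcal H_e$ embeds in $L^2(b)$. Choose a linear form that vanishes at no nonzero atom. Multiplication by it is injective on this copy of $\mathcal H_e$. Its image is orthogonal to $\mathcal H_e$, because the moments of order $2e+1$ vanish. This gives the second bound. ∎
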